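# The best constants in $L_1$ bandwidth selection for independent observations and linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, Devroye and Lugosi constructed a bandwidth whose $L_1$ risk is, for every density, asymptotically at most 3 times that of the best bandwidth. We show that 3 cannot be replaced by 1. For every regular kernel of finite order, the best constant among all estimators is exactly 2. For bandwidth selectors, no constant below 3 is valid for all smooth non-negative kernels. In $L_p$ with $1<p\le2$, the best constant among all estimators of bounded densities is the norm of the centering operator. In contrast, for kernels of order two, the constant 1 is attained in $L_1$ for every linear process other than white noise, under summability, moment and variation conditions.

*Key words and phrases.* Kernel estimator, oracle inequality, aggregation, moment matching.

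## 1. Introduction

Let $X_1,\dots,X_n$ be observations of a linear process $X_t=\sum_{s\ge0}a_s\varepsilon_{t-s}$ with $a_0=1$, absolutely summable coefficients, and i.i.d. innovations with density $f$. Write $N$ for the number of $s\ge1$ with $a_s\neq0$. For $N=0$ the observations are independent. For $N\ge1$ we take the innovations to be integrable. The kernel estimator of the stationary density $g$ is
$$\hat g_b(x)=\frac1n\sum_{j=1}^nk_b(x-X_j),\qquad k_b(x)=k(x/b)/b .$$

Schick and Wefelmeyer (2008) obtain its rate in $L_1$ spaces for innovation densities of bounded variation. The right bandwidth depends on $N$ and $f$, which are unknown. We ask how well it can be chosen from the data. Put
$$R_n(b)=E\|\hat g_b-g\|_p,\qquad R_n=\inf_{b>0}R_n(b).$$
For a sequence of estimators $\tilde g=\tilde g_n$ let
$$\Lambda(\tilde g)=\limsup_{n\to\infty}\frac{E\|\tilde g-g\|_p}{R_n},$$
with the law of the process held fixed. For a data-driven bandwidth $\hat b$ we write $\Lambda(\hat b)=\Lambda(\hat g_{\hat b})$.

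Earlier work concerns mainly $N=0$. For $p=2$, Stone (1984) shows that cross-validation is asymptotically optimal for every bounded density. For $p=1$, Hall and Wand (1988) and Devroye (1989) obtain optimal or nearly optimal bandwidths under smoothness and tail conditions. Devroye and Lugosi (1996, 1997) construct bandwidths with $\Lambda(\hat b)\le3$ for all densities; see also Devroye and Lugosi (2001). To our knowledge it has remained open whether 3 can be lowered, ideally to 1.

For $p=1$ and kernels of order $\varrho$ that are regular in the sense of Definition 2.1, we prove the following.

(i) Let $N=0$. Every sequence of estimators has $\Lambda\ge2$ at some density. This density can be taken compactly supported and Hölder of every order below $\varrho$. There is an estimator with $\Lambda\le2$ at all densities.

(ii) Let $N=0$ and $\gamma<3$. There is a smooth, symmetric, non-negative kernel with compact support for which every bandwidth selector has $\Lambda\ge\gamma$ at some density.

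(iii) One selector has $\Lambda\le1$ whenever $N\ge\varrho-1$, the series $\sum s|a_s|$ converges, $f$ has a moment of order greater than one, and $(1+|x|)f(x)$ has bounded variation.

For kernels of order two, independence is thus the only case under the conditions in (iii) in which the best bandwidth cannot be matched. In $L_p$ the lower bound 2 becomes a constant $\gamma_p$, which exceeds 1 unless $p=2$. For $1<p\le2$ it is attained over bounded densities.

The reason for (i) is the following. A density can agree with the mean of an oversmoothed kernel estimator outside a small set, and restore its local mass on that set. The sample does not reveal this, but the best bandwidth profits from it.

The closest results concern selection from a finite list of densities. Chan, Diakonikolas, Servedio and Sun (2014) use undetectable perturbations to obtain a lower bound 2 for histograms. Bousquet, Kane and Moran (2019) show that the best constant for finite lists is 2, and that it is 3 if a member of the list must be returned. The averaged bound $3-2/m$ in Section 6 has a counterpart for lists in Aamand, Aliakbarpour, Chen and Silwal (2025). In these lower bounds the density changes with the sample size, and the competitors are not kernel estimators.

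For $N=0$ and $p=1$, our upper bound 2 is in substance a consequence of Bousquet, Braverman, Efremenko, Kol and Moran (2021), and the upper bound 3 is that of Devroye and Lugosi. Our contributions are the lower bounds, the constant in $L_p$, and a selector that attains 1 at the critical smoothness and for linear processes. We do not determine the best constant for bandwidth selectors with a given kernel; in $L_1$ it lies in $[2,3]$. For $p>2$ we prove only the lower bound.

Section 2 contains the results, and Section 3 gives bounds for $R_n$. Section 4 constructs the perturbations, which yield the two lower bounds in Sections 5 and 6. The estimators are studied in Section 7. They rest on a deterministic inequality proved in Section 8.

## 2. Results

Let $v(x)=1+|x|$, and let $p'$ be the exponent conjugate to $p$. Estimators are measurable $L_p$-valued functions of the observations. Estimators and selectors may be randomized.

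**Definition 2.1.** An integrable function $k$ is a *regular kernel of order* $\varrho\ge2$ if it has bounded variation with $\int v^{\varrho+2}\,|dk|<\infty$, and
$$\int k(x)\,dx=1,\qquad\int x^ik(x)\,dx=0\quad(0<i<\varrho),\qquad\int x^\varrho k(x)\,dx\ne0 .$$

The normal, uniform and Epanechnikov kernels are regular of order two. From now on $k$ is a regular kernel of order $\varrho$.

**Definition 2.2.** The process satisfies *Condition A* in either of the following cases.

1. $N=0$, and $f$ is bounded if $p>1$.
2. $N\ge1$, $\sum s|a_s|<\infty$, $f$ has a finite moment of order greater than one, and $vf$ has bounded variation.

For $N=0$ and $p=1$ this is no restriction on $f$. The norm of the centering operator is
$$\gamma_p=\sup_Y\frac{(E|Y-EY|^p)^{1/p}}{(E|Y|^p)^{1/p}},$$
where $Y$ ranges over the non-zero random variables with finite $p$-th moment. We have $\gamma_1=2$ and $\gamma_2=1$. For $p\neq2$ the mean does not in general minimize $a\mapsto E|Y-a|^p$, so $\gamma_p>1$. Franchetti (1990) gives the following formula for $1<p<\infty$, which we shall not need:
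$$\gamma_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'} .$$

Let $\mathcal G_\varrho$ be the set of densities that vanish outside $[0,1]$ and lie in the Hölder space $C^s(\mathbb R)$ for all $s\in(\varrho-1,\varrho)$, with the topology of these norms. Let $\mathcal G_0$ be the set of continuous densities that vanish outside $[0,1]$, with the supremum norm. Both spaces are completely metrizable. A subset is *residual* if it contains a dense $G_\delta$ set. In particular, it is then non-empty.

**Theorem 2.1.** *Let $N=0$ and $1\le p<\infty$. Put $\mathcal G=\mathcal G_\varrho$ if $p<2$, and $\mathcal G=\mathcal G_0$ if $p\ge2$. For every sequence of estimators $\tilde g$, the set of $g\in\mathcal G$ with $\Lambda(\tilde g)\ge\gamma_p$ is residual.*

Proof: Apply Proposition 5.1 and Lemma 4.1 along a sequence $\gamma\uparrow\gamma_p$.

**Theorem 2.2.** *Let $N=0$, $p=1$ and $0<\gamma<3$. There is a symmetric, infinitely differentiable probability density $k$ with compact support such that, for every selector $\hat b$, the set of $g\in\mathcal G_2$ with $\Lambda(\hat b)\ge\gamma$ is residual.*

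Proof: Combine Proposition 6.1 with Lemma 4.1.

In Section 7 we construct an estimator $g^*$ and a selector $b^*$ that depend only on $k$, $p$ and the observations.

**Theorem 2.3.** *If $1\le p\le2$ and Condition A holds, then $\Lambda(g^*)\le\gamma_p$.*

Proof: This is contained in Proposition 7.1.

**Theorem 2.4.** *Let $p=1$ and let Condition A hold. Then $\Lambda(b^*)\le3$. Suppose also that $g$ has a finite moment of order greater than one, and that its $\varrho$-th distributional derivative is a finite signed measure. Then $\Lambda(b^*)\le1$.*

Proof: Use Propositions 7.1 and 7.2 and $\gamma_1=2$.

The densities in $\mathcal G_\varrho$ have every order of smoothness below $\varrho$. So the order $\varrho$ in Theorem 2.4 cannot be lowered. The four theorems give the following constants.

**Corollary 2.1.** *Let $N=0$ and $1\le p\le2$. Let $g$ range over all densities if $p=1$, and over all bounded densities if $p>1$. Then*
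$$\min_{\tilde g}\,\sup_g\Lambda(\tilde g)=\gamma_p .$$
*For $p=1$, the number $\inf_{\hat b}\sup_g\Lambda(\hat b)$ lies in $[2,3]$. Its supremum over the smooth, symmetric, non-negative kernels with compact support is $3$.*

If $f$ has bounded variation and $N\ge\varrho-1$, then $g$ is the convolution of a probability measure with $\varrho$ densities of bounded variation. Hence $g^{(\varrho)}$ is a finite signed measure; compare Lemma 6.5 of Schick and Wefelmeyer (2008). Moreover, $g$ inherits the moments of $f$. This gives (iii) of the Introduction and the following dichotomy.

**Corollary 2.2.** *Let $p=1$ and $\varrho=2$. Consider the linear processes for which $\sum s|a_s|$ is finite, $f$ has a finite moment of order greater than one, and $vf$ has bounded variation. Then $\Lambda(b^*)\le1$ for all such processes with $N\ge1$. Every selector has $\Lambda\ge2$ for some such process with $N=0$.*

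## 3. Behavior of the optimal risk

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $b$. Put
$$\beta=n^{-1/(2\varrho+1)},\qquad\text{so that}\quad\beta^\varrho=(n\beta)^{-1/2}.$$
Write $k^\wedge(t)=\int e^{2\pi itx}k(x)\,dx$. Regularity gives $|k|\le Cv^{-\varrho-2}$. Since $xk(x)$ and $k$ have bounded variation,
$$\|k_b-k_{b'}\|_1\le C|\log(b/b')|,\tag{3.1}$$
$$\|k_b*F'\|_p\le C\|F\|_p/b,\qquad F\in C_c^\infty(\mathbb R).\tag{3.2}$$
By Jensen's inequality,
$$\|k_b*g-g\|_p\le R_n(b),\qquad E\|\hat g_b-k_b*g\|_p\le2R_n(b).\tag{3.3}$$

Let $Z_j=X_j-\varepsilon_j$ and $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$. As in Wu and Mielniczuk (2002) and Schick and Wefelmeyer (2008), write $\hat g_b-k_b*g=S+k_b*T$ with
$$S(x)=\frac1n\sum_{j=1}^n\big(k_b(x-X_j)-k_b*f(x-Z_j)\big),\qquad T(x)=\frac1n\sum_{j=1}^nf(x-Z_j)-g(x).$$
The summands of $S(x)$ are martingale differences.

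**Lemma 3.1.** *Let $1\le p\le2$. Under Condition A we have $E\|T\|_p\le Cn^{-1/2}$. If $g$ has a finite moment of order $\alpha\in(1,2]$, then for $b\le1$ and every Borel set $A$, with Lebesgue measure $|A|$,*
$$E\|S\|_p\le C(nb)^{-1/2},\qquad E\int_A|S|\le C|A|^{1/2}(nb)^{-1/2}.\tag{3.4}$$
*Here $C$ depends on $g$ only through a bound on this moment.*

Proof: For $\alpha>1$ we have $\|z\|_p\le\|z\|_1+\|z\|_2\le C(\int v^\alpha z^2)^{1/2}$.

If $N=0$, then $T=0$. If $N\ge1$, let $f$ have a moment of order $\alpha\in(1,2]$. Under Condition A, Lemma 7.1 of Schick and Wefelmeyer (2008) applies with $h=f$ and exponents $\alpha-1$ and $1$; see also the remark preceding their Corollary 2.2. It states that $n\int v^\alpha E[T^2]$ is bounded. This proves the first claim.

Finally, $E[S^2]\le(nb)^{-1}(k^2)_b*g$. Hence $\int v^\alpha E[S^2]\le C/(nb)$, and (3.4) follows.

**Remark 3.1.** Let $N=0$, $p>2$ and $nb\ge1$. By Rosenthal's inequality, the first bound in (3.4) holds uniformly over densities with a common upper bound.

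**Proposition 3.1.** *Let $1\le p\le2$ and let Condition A hold. There is a $b_0>0$ such that, for large $n$,*
$$\|k_b*g-g\|_p\ge c\min(b,1)^\varrho,\qquad b>0,\tag{3.5}$$
$$R_n(b)\ge c(1+nb)^{-1/2},\qquad b\le b_0.\tag{3.6}$$
*Moreover, $R_n\ge c\beta^\varrho$ for large $n$, and $R_n\to0$.*

Proof: Choose $t_0>0$ with $|g^\wedge|\ge1/2$ on $[-t_0,t_0]$. By the Hausdorff–Young and Hölder inequalities, the left side of (3.5) is at least
$$c\int_{-t_0}^{t_0}|k^\wedge(bt)-1|\,dt.$$
This integral is positive and continuous in $b$. It is of exact order $b^\varrho$ at zero and tends to $2t_0$ at infinity. This proves (3.5).

By Lebesgue's differentiation theorem there are $b_0$ and a set $A$ of finite positive measure such that
$$(k^2)_b*g(x)\ge c,\qquad|k|_b*f(x-Z_j)\le C,\qquad x\in A,\ b\le b_0 .$$
For the second bound, note that $Z_j=0$ if $N=0$, and that $f$ is bounded if $N\ge1$.

For $x\in A$ the summands of $S(x)$ are bounded by $C/b$ and have conditional variances at most $C/b$. If $b_0$ is small, their variances are at least $c/b$. Thus $E[S^2(x)]\ge c/(nb)$. Rosenthal's inequality for martingales gives $E[S^4(x)]\le C((nb)^{-2}+(nb)^{-3})$. Hölder's inequality, in the form
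$$E|S(x)|\ge\big(E[S^2(x)]\big)^{3/2}\big(E[S^4(x)]\big)^{-1/2},\tag{3.7}$$
now yields $E\|S\|_p\ge c(1+nb)^{-1/2}$. With (3.3) and Lemma 3.1 we obtain (3.6), after decreasing $b_0$.

Use (3.5) for $b\ge\beta$ and (3.6) for $b\le\beta$ to get $R_n\ge c\beta^\varrho$. For fixed $b$, the ergodic theorem gives $R_n(b)\to\|k_b*g-g\|_p$. This limit tends to zero with $b$, so $R_n\to0$.

## 4. Hidden perturbations

In Sections 4–6 we take $N=0$ and let $\mathcal G$ be as in Theorem 2.1. We write $R_n(b,g)$ and $R_n(g)$ to show the density.

The infinitely differentiable densities are dense in $\mathcal G$. To see this, shrink the support slightly, mollify, and interpolate between the supremum norm and a higher Hölder norm.

**Lemma 4.1.** *Let $\gamma>0$. Suppose that for every non-empty open $O\subset\mathcal G$ there are arbitrarily large $n$ such that some $g\in O$ satisfies*
$$E_g\|\tilde g_n-g\|_p>\gamma R_n(g).\tag{4.1}$$
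*Then $\Lambda(\tilde g)\ge\gamma$ on a residual subset of $\mathcal G$.*

Proof: Fix $n$. The law of the sample is continuous in $g$ in total variation. Hence $R_n(b,g)$ and $E_g\min(\|\tilde g_n-g\|_p,L)$ are continuous in $g$ for all $b$ and $L$. So the left side of (4.1) is lower semicontinuous, the right side is upper semicontinuous, and (4.1) defines an open set $O_n$. By assumption, $\bigcup_{n\ge m}O_n$ is dense for each $m$. Now apply Baire's theorem.

To hide a perturbation without making it rough we match moments, as do Lepski, Nemirovski and Spokoiny (1999). The first moment is left free.

**Lemma 4.2.** *Let $1\le p<2$, $\eta>0$, and let $q\ge2$ be an integer. There are finitely supported laws $\nu_t$, $|t|\le1$, on a common bounded interval such that $\int|x-t|^p\,\nu_t(dx)\le\eta$ and the moments of orders $2,\dots,q$ do not depend on $t$.*

Proof: For $L\ge1$, the Vandermonde system
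$$\sum_{i=1}^{q-1}y_i(t)(iL)^j=t^j,\qquad j=2,\dots,q,$$
has a solution with $|y_i(t)|\le a=C_qL^{-2}$. For large $L$, let $\nu_t$ put mass $1-2qa$ at $t$, mass $a-(1-2qa)y_i(t)$ at $iL$, and the remaining mass at $0$. Its $j$-th moment is $a\sum_i(iL)^j$. Also $\int|x-t|^p\,\nu_t(dx)\le2qa(qL)^p$, which tends to zero as $L\to\infty$.

**Definition 4.1.** A *profile* is a function $\psi(x)=\sum_{i=1}^Je_i\,\chi(Jx-i+1)$, where $\sum e_i=0$, $\chi\in C_c^\infty(0,1)$ and $0\le\chi\le1$. Its *shifts* $\psi_1,\dots,\psi_J$ are obtained by permuting the $e_i$ cyclically.

The shifts satisfy $\int\psi_j=0$ and $\sum_j\psi_j=0$. For a constant $a$ we take the norm $\|\psi-a\|_p$ over $(0,1)$. It is the same for all shifts. As $\chi\uparrow1$, it tends to $(J^{-1}\sum|e_i-a|^p)^{1/p}$ uniformly in $a$.

Fix a profile and a compact set $H\subset(0,1)$. Let $\delta=\delta_n>0$ be at most $\beta^\varrho$ times a power of $\log n$. Let $\lambda=\lambda_n\to0$. The *cells* are the intervals $[y,y+\lambda)$, $y\in\lambda\mathbb Z$, that meet $H$. For a function $w$ with support in $H$ and $|w|\le\delta$, define
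$$r_w(x)=\delta\sum_y\xi_y\,\psi_{J_y}\Big(\frac{x-y}\lambda\Big),\qquad r_w^\circ(x)=\sum_yw(y)\,\psi_{J_y}\Big(\frac{x-y}\lambda\Big).$$
Here all $\xi_y$ and $J_y$ are independent, and $J_y$ is uniform on $\{1,\dots,J\}$. If $p<2$, then $\xi_y$ has law $\nu_{w(y)/\delta}$. If $p\ge2$, then $\xi_y=w(y)/\delta$.

If $w$ varies by $o(\delta)$ over each cell, then, for all realizations and uniformly in $0\le a\le2$,
$$\|r^\circ_w-aw\|_p=\|w\|_p\,\|\psi-a\|_p+o(\delta).\tag{4.2}$$

**Lemma 4.3.** *Let $\eta>0$, and let $\|\cdot\|_*$ be one of the norms defining the topology of $\mathcal G$. Let $g_n$ be densities that are bounded and bounded away from zero on a fixed neighborhood of $H$, uniformly in $n$. One can choose $\lambda=o(\beta/\log n)$ and the laws $\nu_t$ such that the following hold uniformly in $w$.*

1. *Uniformly over all realizations, $g_n+r_w$ is a density for large $n$, $\|r_w\|_*\to0$, and $\sup_{b\ge\beta/\log n}\|k_b*r_w\|_p=o(\delta)$.*
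2. *$E\|r_w-r_w^\circ\|_p\le\eta\delta$.*
3. *Let $P_w$ be the law of $n$ observations from $g_n+r_w$, averaged over $r_w$. Then $P_w-P_0\to0$ in total variation.*

Proof: If $p\ge2$, take $\lambda=n^{-3}$. If $p<2$ and $\|\cdot\|_*$ is the $C^s$ norm, take $\lambda=\beta^{1+\zeta}$ with $\zeta>0$ and $(1+\zeta)s<\varrho$. In this case choose $q$ with $\zeta(q+1)/2>1+\zeta$, and use Lemma 4.2 with a tolerance small enough for (2).

We have $|r_w|\le C\delta$, and the $C^s$ norm of $r_w$ is $O(\delta\lambda^{-s})$. The integral of $r_w$ over each cell is zero. So $r_w$ has a primitive of size $O(\delta\lambda)$ with support in $[0,1]$. Now (1) follows with the aid of (3.2).

For (3), record which observations fall into which cell. The law of this record does not depend on $r_w$. Given the record, the groups of observations in different cells are independent under $P_w$, and the law of the observations outside the cells does not depend on $w$.

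Consider a cell with $l$ observations. Let $\mu$ be the law $g_n$ conditioned on this cell, and put $\rho=r_w/g_n$. The group has $\mu^l$-density
$$E\prod_{i=1}^l\big(1+\rho(x_i)\big)=\sum_{A\subset\{1,\dots,l\}}E\prod_{i\in A}\rho(x_i).$$
The terms in which $A$ has one element vanish, because $\sum_j\psi_j=0$. This settles the case $p\ge2$, since the probability that some cell contains two observations is $O(n^2\lambda)$.

Let $p<2$. The terms are orthogonal in $L_2(\mu^l)$, because $\int\rho\,d\mu=0$. Those in which $A$ has at most $q$ elements do not depend on $w$. Hence the squared $L_1$ distance between the densities for $w$ and for $0$ is at most
$$4\sum_{j>q}\binom lj(C\delta)^{2j}.$$
The count $l$ is binomial, so $E\binom lj\le(Cn\lambda)^j/j!$. Also, $n\lambda\delta^2$ is at most $\beta^\zeta$ times a power of $\log n$. Summing the distances over the cells and using Jensen's inequality, we bound the total variation by $C\lambda^{-1}(n\lambda\delta^2)^{(q+1)/2}$. This tends to zero by the choice of $q$.

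## 5. A lower bound for all estimators

**Proposition 5.1.** *Let $0<\gamma<\gamma_p$. Then every sequence of estimators satisfies the assumption of Lemma 4.1.*

Proof: In the definition of $\gamma_p$ it suffices to take $Y$ uniform on a finite list of values, with $EY\ne0$. After scaling, $EY=-1$. Taking the $e_i$ to be the values of $Y+1$, we find a profile with
$$\|\psi\|_p>\gamma\|\psi-1\|_p.\tag{5.1}$$

Choose an infinitely differentiable $g\in O$. By Taylor's formula, $b^{-\varrho}(k_b*g-g)\to z$ in $L_p$ as $b\to0$, where $z$ is a non-zero multiple of $g^{(\varrho)}$. Let $\eta\in(0,1)$. Since $z=0$ almost everywhere on $\{g=0\}$, there is a smooth $z_0$ with compact support $H\subset\{g>0\}$ such that $|z_0|\le|z|$ and $\|z-z_0\|_p\le\eta$. Put
$$h=\beta\log n,\qquad\delta=h^\varrho\|z\|_\infty,\qquad w=h^\varrho z_0 .$$
Apply Lemma 4.3 with $g_n=g$. For a suitable norm $\|\cdot\|_*$ and large $n$, all realizations of $g+r_0$ and $g+r_w$ lie in $O$. In the rest of the proof, expectations include the perturbation, and $C$ does not depend on $\eta$.

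At the bandwidths $\beta$ and $h$ the stochastic error has mean $o(h^\varrho)$, by (3.4) and Remark 3.1. Since $r_0^\circ=0$, the bandwidth $\beta$ gives
$$E\,R_n(g+r_0)\le(C\eta+o(1))h^\varrho.\tag{5.2}$$
The bandwidth $h$ and (4.2) give
$$E\,R_n(g+r_w)\le E\|h^\varrho z-r_w\|_p+o(h^\varrho)\le\big(\|z\|_p\|\psi-1\|_p+C\eta+o(1)\big)h^\varrho.\tag{5.3}$$

Suppose (4.1) fails throughout $O$ for all large $n$. By (5.2) and the bound on $E\|r_0\|_p$, the mean of $\|\tilde g-g\|_p$ under $P_0$ is at most $(C\eta+o(1))h^\varrho$. So the event $\|\tilde g-g\|_p\le\eta^{1/2}h^\varrho$ has probability at least $1-C\eta^{1/2}-o(1)$ under $P_0$. By Lemma 4.3 the same is true under $P_w$.

On this event, (4.2) with $a=0$ gives
$$\|\tilde g-g-r_w^\circ\|_p\ge\big(\|z\|_p\|\psi\|_p-C\eta^{1/2}-o(1)\big)h^\varrho .$$
Hence, for observations from $g+r_w$,
$$E\|\tilde g-g-r_w\|_p\ge\big(\|z\|_p\|\psi\|_p-C\eta^{1/2}-o(1)\big)h^\varrho .$$
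By assumption, the left side is at most $\gamma E\,R_n(g+r_w)$. For small $\eta$ this contradicts (5.1) and (5.3).

## 6. A lower bound for bandwidth selectors

Here $p=1$ and $\varrho=2$. We first construct a kernel that can preserve any $m-1$ of $m$ frequencies, but preserves all of them only at bandwidths that are much too small.

**Lemma 6.1.** *Let $m\ge2$ and $\eta\in(0,1)$. There are a symmetric probability density $k\in C_c^\infty(\mathbb R)$, positive numbers $\omega_1,\dots,\omega_m$, and numbers $h_1,\dots,h_m\ge(12/\eta)^2$ such that*
$$|k^\wedge(h_j\omega_j)|\le\eta,\qquad k^\wedge(h_j\omega_i)\ge1-\eta,\quad i\ne j,\tag{6.1}$$
$$\min_i|k^\wedge(h\omega_i)|\le\eta,\qquad h\ge1.\tag{6.2}$$

Proof: For a large integer $Q$, choose distinct primes $d_1,\dots,d_m$ in $[Q,2Q]$, with product $\Pi$. Put $\omega_i=1/d_i$ and $h_j=\Pi/d_j\ge Q$. Let $k$ be the density of $U+Q^{3/2}W/\Pi$. Here $U$ is uniform on the integers in $[-Q^2,Q^2]$, and $W$ is independent of $U$ with a fixed symmetric density $k_0\in C_c^\infty(\mathbb R)$. Then
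$$k^\wedge(t)=\frac{\sin((2Q^2+1)\pi t)}{(2Q^2+1)\sin\pi t}\;k_0^\wedge(Q^{3/2}t/\Pi).$$
The first factor equals 1 at the integers. Its modulus is at most $1/Q$ at distance at least $1/(4Q)$ from the integers.

For $i\ne j$, the number $h_j\omega_i$ is an integer, and the argument of $k_0^\wedge$ is at most $Q^{-1/2}$. The number $h_j\omega_j$ has distance at least $1/(2Q)$ from the integers. This gives (6.1) for large $Q$.

If $1\le h\le\Pi/2$, an integer nearest to $h$ is not divisible by some $d_i$. Then $h\omega_i$ has distance at least $1/(4Q)$ from the integers. If $h>\Pi/2$, the argument of $k_0^\wedge$ at $t=h\omega_i$ exceeds $Q^{1/2}/4$. This gives (6.2) for large $Q$.

**Proposition 6.1.** *Let $0<\gamma<3$. Choose $m\ge2$ and $\eta\in(0,1)$ with*
$$3-2/m-3\eta>\gamma\big(1+(m+3)\eta\big),\tag{6.3}$$
*and take $k$ from Lemma 6.1. Then, for every selector $\hat b$, the estimator $\hat g_{\hat b}$ satisfies the assumption of Lemma 4.1.*

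Proof: The set $O$ contains a smooth $g$ that is positive and affine on some open interval $I$. Indeed, gluing a smooth density to one of its tangents on an interval of length $a$, and renormalizing, changes it by $O(a^{2-s})$ in $C^s$. Fix a non-degenerate compact interval $H\subset I$. Since $k$ is symmetric with compact support, there is a $b_1>0$ such that $k_b*g=g$ on $H$ for $b\le b_1$.

*The densities.* Take a smooth, even, non-zero function $\chi_0$ with values in $[0,1]$, and points $y_1,\dots,y_m$, such that the functions $\chi_0(\cdot-y_i)$ have disjoint supports in the interior of $H$. Put
$$\tau=\frac\beta{\log n},\qquad\sigma=\|k\|_2\int\sqrt g,\qquad D=\frac{\sigma}{12\sqrt{n\tau}},\qquad\delta=\frac{\pi D}{2\int\chi_0},$$
$$u_i(x)=\delta\,\chi_0(x-y_i)\sin\big(2\pi\omega_i(x-y_i)/\tau\big).$$
Then $\int u_i=0$ and $\|u_i\|_1=(1+o(1))D$. Both $\tau^2$ and $n^{-1/2}\log n$ are $o(D)$.

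With $(e_1,\dots,e_J)=(1,\dots,1,1-J)$, $J$ large and $\chi$ close to 1, we obtain a profile satisfying
$$\big|\,\|\psi-a\|_1-1-|1-a|\,\big|\le\eta,\qquad0\le a\le2.\tag{6.4}$$
Apply Lemma 4.3 with $g_n=g+\sum_iu_i$. Write $r_j$, $r_j^\circ$ and $P_j$ for the objects that belong to $w=-u_j$. Choose the tolerance so that $E\|r_j-r_j^\circ\|_1\le\eta D$. Let $G_j=g_n+r_j$. As $\delta\tau^{-s}\to0$ for $s<2$, we can arrange that all realizations of $G_1,\dots,G_m$ lie in $O$ for large $n$. The remainder terms below are uniform over these realizations.

*The bias.* Put $z_i=k^\wedge(b\omega_i/\tau)\in[-1,1]$. Then $\|k_b*u_i-z_iu_i\|_1=o(D)$ uniformly in $b\ge\tau$. For $b\le\tau^{1/2}$, the difference is $O(\delta b)$ by smoothness of $\chi_0$. For $b>\tau^{1/2}$, both terms are $O(\delta\tau/b)$, by (3.2) and the decay of $k^\wedge$. Thus, in $L_1$ and uniformly in $b\ge\tau$,
$$k_b*G_j-G_j=(k_b*g-g)+\Big(\sum_i(z_i-1)u_i-r_j^\circ\Big)-(r_j-r_j^\circ)+o(D).\tag{6.5}$$
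The second term on the right is supported in $H$. By (4.2) with $a=1-z_j$ and by (6.4), its norm differs by at most $(\eta+o(1))D$ from $DB_j(b)$, where
$$B_j(b)=1+|z_j|+\sum_{i\ne j}(1-z_i),\qquad\tau\le b\le b_1 .$$
For all other $b$ put $B_j(b)=3$. For $\tau\le b\le b_1$ we have
$$\frac1m\sum_jB_j(b)=1+\sum_i\Big(\frac{|z_i|}m+\Big(1-\frac1m\Big)(1-z_i)\Big).$$
Each summand on the right is at least $1/m$. By (6.2), one of them is at least $1-1/m-\eta$. Hence
$$\frac1m\sum_jB_j(b)\ge3-\frac2m-\eta,\qquad b>0.\tag{6.6}$$

*The best bandwidth.* At $b=h_j\tau$ we have $B_j(b)\le1+m\eta$ by (6.1), and $\|k_b*g-g\|_1=O(\tau^2)$. The stochastic error has mean at most
$$(nb)^{-1/2}\int\big((k^2)_b*G_j\big)^{1/2}=(\sigma+o(1))(nb)^{-1/2}\le(\eta+o(1))D .$$
With (6.5) this gives
$$E\,R_n(G_j)\le\big(1+(m+3)\eta+o(1)\big)D.\tag{6.7}$$

*Arbitrary bandwidths.* We claim that, uniformly in $b>0$,
$$R_n(b,G_j)\ge\big(B_j(b)-\eta-o(1)\big)D-\|r_j-r_j^\circ\|_1.\tag{6.8}$$
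For $\tau\le b\le b_1$, take the $L_1$ norm of (6.5) over $H$ and use (3.3). For $b>b_1$, use (3.5) for $g$ and $\|G_j-g\|_1\to0$.

Now let $b<\tau$. Then $s^2=nbE[S^2(x)]$ tends uniformly to $\|k\|_2^2\,g(x)$. By independence, $E[S^4(x)]\le3s^4(nb)^{-2}+C(nb)^{-3}$. So (3.7) gives
$$E|S(x)|\ge s^3(3s^4n\tau+C)^{-1/2}.$$
By (3.3) and Fatou's lemma, $R_n(b,G_j)\ge(12^{-1/2}-o(1))\sigma(n\tau)^{-1/2}$. This exceeds $3D$ for large $n$, and (6.8) is proved.

Next, with probability tending to one,
$$\|\hat g_b-G_j\|_1\ge\min\big(R_n(b,G_j),1/2\big)-o(D)\qquad\text{for all }b>0.\tag{6.9}$$
If $b<n^{-2}$, then $\hat g_b$ vanishes outside a set of measure $O(1/n)$. If $b>n$, then $\hat g_b=O(1/n)$. In both cases the loss is at least $1-o(1)$.

For the remaining $b$, condition on $G_j$. Changing one observation changes the loss by at most $2/n$. By the bounded differences inequality, the loss falls below its mean by more than $n^{-1/2}\log n$ with probability at most $\exp(-(\log n)^2/2)$. Apply this on a grid of mesh $1/n$ in $\log b$, and use (3.1). This proves (6.9).

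*Conclusion.* The functions $B_j$ are bounded uniformly in $n$. For observations from $G_j$, (6.8) and (6.9) therefore give
$$E\|\hat g_{\hat b}-G_j\|_1\ge\big(E_{P_j}[B_j(\hat b)]-2\eta-o(1)\big)D .$$
By Lemma 4.3 we may replace $P_j$ by $P_1$. By (6.6), the average of the left side over $j$ is then at least $(3-2/m-3\eta-o(1))D$. In view of (6.3) and (6.7), for every large $n$ some realization of some $G_j$ satisfies (4.1).

## 7. Behavior of the selected estimators

Let $1\le p\le2$ and let Condition A hold. Put $l=\lceil n/\log n\rceil$ and $n'=n-l$. From $X_1,\dots,X_{n'}$ we form candidates $g_1,\dots,g_M$ of two kinds.

The first kind are the kernel estimators $\bar g_b$ with kernel $k$ and bandwidth in
$$\mathcal B=\{\exp(-i/n^3):\ i=0,1,\dots,\lfloor n^3\log n\rfloor\}.$$

For the second kind, fix a compactly supported regular kernel $K$ of order greater than $\varrho$. Enumerate the pairs $(A,j)$, where $A$ is a finite union of open intervals with rational endpoints and $j$ is a positive integer. For each of the first $n$ pairs, take the estimator with kernel $K$ that uses bandwidth $\beta/j$ at points of $A$ and bandwidth $j\beta$ elsewhere.

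For large $n$ we have $M\le n^4$, and the $L_1$ norms of the candidates are uniformly bounded. Put
$$d=\min_i\|g_i-g\|_p\le\|k\|_p+\|g\|_p .$$
For $z\in L_p$ let $\phi_z=\operatorname{sign}(z)|z|^{p-1}/\|z\|_p^{p-1}$, with $\operatorname{sign}0=0$ and $\phi_0=0$. Then $\|\phi_z\|_{p'}\le1$ and $\int\phi_zz=\|z\|_p$. Define
$$\Gamma(u)=\max_i\Big(\int\phi_{g_i-u}\,(g-u)\Big)^+,\qquad u\in L_p.\tag{7.1}$$

This quantity involves only linear functionals of $g$, so it can be estimated. Let $\hat\Gamma$ be obtained from $\Gamma$ by replacing each $\int\phi g$ with $l^{-1}\sum_{j>n'}\bar\phi(X_j)$, where $\bar\phi$ is $\phi$ truncated at $\pm l^{1/2}$. Let $\mathcal U$ be the finite set constructed from the candidates in Lemma 8.2. With ties broken in a fixed order, set
$$g^*=\arg\min_{u\in\mathcal U}\hat\Gamma(u),\qquad b^*=\arg\min_{b\in\mathcal B}\|\hat g_b-g^*\|_p .$$
Choosing the bandwidth by comparison with a better estimator is the idea of Devroye (1989). Splitting the sample follows Devroye and Lugosi (1996, 1997).

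**Lemma 7.1.** *There are non-random $b=b_n\in\mathcal B$ with $R_n(b)=(1+o(1))R_n$ and $E\|\hat g_b-\bar g_b\|_p=o(R_n)$.*

Proof: By Proposition 3.1, bandwidths with $R_n(b)\le R_n+1/n$ satisfy $b\to0$ and $nb\to\infty$. By (3.1) and boundedness of $k$, rounding them to $\mathcal B$ changes $k_b$ by $O(1/n)$ in $L_p$. This gives the first claim.

Let $W=\hat g_b-k_b*g$, and let $W''$ be the same expression for the last $l$ observations. Then $\hat g_b-\bar g_b=(l/n')(W''-W)$. By (3.3) it suffices to show that
$$E\|W''\|_p\le C(n/l)^{1/2}R_n(b).$$
For $N\ge1$ this follows from Lemma 3.1 and (3.6).

For $N=0$, the sum $nW$ consists of $m=\lfloor n/l\rfloor$ independent copies of $lW''$ and an independent centered remainder. The space $L_p$ has cotype 2, that is, $E\|\sum\pm z_i\|_p\ge c(\sum\|z_i\|_p^2)^{1/2}$ for independent random signs. Jensen's inequality and symmetrization therefore give $nE\|W\|_p\ge cm^{1/2}l\,E\|W''\|_p$. Now use (3.3).

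**Proposition 7.1.** *We have $E[d]\le(1+o(1))R_n$ and*
$$E\|g^*-g\|_p\le\gamma_pE[d]+o(R_n),\qquad E\|\hat g_{b^*}-g\|_p\le R_n+\gamma_pE[d]+o(R_n).$$

Proof: The bound on $E[d]$ follows from Lemma 7.1.

Let $\phi$ be one of the functions $\phi_{g_i-u}$ with $u\in\mathcal U$. It is $\mathcal F_{n'}$-measurable. We have $\int\phi^2f(\cdot-Z_j)\le C$ and $\int\phi^2g\le C$. For $p=1$ this holds because $|\phi|\le1$. For $p>1$ it holds because $p'\ge2$ and $f$ is bounded. Write
$$\frac1l\sum_{j>n'}\bar\phi(X_j)-\int\phi g=\frac1l\sum_{j>n'}\Delta_j+\int\bar\phi\,T''+\int(\bar\phi-\phi)g ,$$
where $\Delta_j=\bar\phi(X_j)-E[\bar\phi(X_j)\mid\mathcal F_{j-1}]$, and $T''$ is $T$ for the last $l$ observations. The last two terms are bounded in modulus by $\|T''\|_p$ and $Cl^{-1/2}$, for all $\phi$ at once.

The martingale differences $l^{-1/2}\Delta_j$ are bounded by 2 and have conditional variances at most $C/l$. Hence
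$$E\Big[\exp\Big(\pm l^{-1/2}\sum_{j>n'}\Delta_j\Big)\,\Big|\,\mathcal F_{n'}\Big]\le C.$$
By Lemma 8.2, the logarithm of the number of functions $\phi$ is $O(\log^4n)$. Bounding a maximum of exponentials by their sum, and using Lemma 3.1 and Proposition 3.1, we obtain
$$E\max_{u\in\mathcal U}|\hat\Gamma(u)-\Gamma(u)|\le Cl^{-1/2}\log^4n=o(R_n).$$
Together with Lemma 8.2, this gives $E[\Gamma(g^*)]=o(R_n)$. The bound for $g^*$ now follows from (8.2).

Take $b$ from Lemma 7.1. By the definition of $b^*$ and by (8.1),
$$\|\hat g_{b^*}-g^*\|_p\le\|\hat g_b-g^*\|_p\le\|\hat g_b-\bar g_b\|_p+\|\bar g_b-g\|_p+\Gamma(g^*).$$
The right side has mean at most $(1+o(1))R_n$. The triangle inequality completes the proof.

The next result is an instance of superefficiency at a fixed density; compare Brown, Low and Zhao (1997). Two bandwidths are needed because $g^{(\varrho)}$ may have a singular part. This happens, for example, for uniform innovations with $N=1$ and $\varrho=2$.

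**Proposition 7.2.** *Let $p=1$. Suppose $g$ has a finite moment of order greater than one and $\mu=g^{(\varrho)}$ is a finite signed measure. Then $E[d]=o(R_n)$.*

Proof: The difference between $K$ and the unit mass at zero has vanishing moments of orders $0,\dots,\varrho$. Its $\varrho$-fold primitive $L$ is therefore bounded, has compact support, and satisfies $\int L=0$. Moreover,
$$K_b*g-g=b^\varrho L_b*\mu .$$
Write $\mu=\mu_a+\mu_s$ for the Lebesgue decomposition. Then $\|L_b*\mu_a\|_1\to0$ as $b\to0$.

Given $\eta>0$, choose one of the sets $A$ above with $|A|\le\eta$ and $|\mu_s|(A^c)\le\eta$. Since $A^c$ is closed,
$$\limsup_{b\to0}\int_{A^c}|L_b*\mu|\le\|L\|_1\,\eta .$$
On $A$ we use $\|L_b*\mu\|_1\le C$. For fixed $j$, the pair $(A,j)$ supplies a candidate for all large $n$. Adding its bias and its stochastic error on $A$ and on $A^c$, we get from Lemma 3.1
$$\limsup_{n\to\infty}\beta^{-\varrho}E[d]\le C\big(j^{-\varrho}+(j\eta)^{1/2}+j^\varrho\eta+j^{-1/2}\big),$$
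with $C$ independent of $j$ and $\eta$. Let $\eta\to0$ and then $j\to\infty$, and recall that $R_n\ge c\beta^\varrho$.

## 8. An inequality

In this section $g,g_1,\dots,g_M$ are arbitrary elements of $L_p$ with $M\ge2$. The function $\Gamma$ is defined by (7.1), and $d=\min_i\|g_i-g\|_p$. The first lemma shows how $\gamma_p$ enters the upper bound.

**Lemma 8.1.** *There is a constant $\kappa$, depending only on $p$, such that for all $u\in L_p$ and all $i$,*
$$\|u-g_i\|_p\le\|g_i-g\|_p+\Gamma(u),\tag{8.1}$$
$$\|u-g\|_p\le\gamma_p\|g_i-g\|_p+\kappa\Gamma(u).\tag{8.2}$$

Proof: For (8.1), integrate $\phi_{g_i-u}$ against $g_i-u=(g_i-g)+(g-u)$.

Let $F(x)=|x|^p-\gamma_p^p|x-1|^p$. By the definition of $\gamma_p$, we have $E[F(Y)]\le0$ for every bounded centered $Y$. Two-point laws give $F(y)/y\le F(x)/x$ for $x<0<y$. Hence $\kappa=\sup_{y>0}F(y)/y$ is finite, $\kappa\ge F(1)=1$, and $F(x)\le\kappa x$ for all $x$. By homogeneity,
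$$|x|^p\le\gamma_p^p|x-y|^p+\kappa\,x\operatorname{sign}(y)|y|^{p-1},\qquad x,y\in\mathbb R.$$
Insert $x=g-u$ and $y=g_i-u$, and integrate. With $e=\|g_i-g\|_p$, (8.1) yields
$$\|u-g\|_p^p\le(\gamma_pe)^p+\kappa\Gamma(u)\big(e+\Gamma(u)\big)^{p-1}\le\big(\gamma_pe+\kappa\Gamma(u)\big)^p .$$

It remains to find a small set that contains a point at which $\Gamma$ is small. We use the mirror descent method of Nemirovsky and Yudin (1983). Correcting one violated linear test at a time is also the idea of multicalibration; see Hébert-Johnson, Kim, Reingold and Rothblum (2018).

**Lemma 8.2.** *Let $1\le p\le2$, $n\ge3$, $M\le n^4$ and $q=\lceil\log^3n\rceil$, and suppose $\max_i\|g_i\|_1\le C_0$. There is a set $\mathcal U\subset L_p$ with at most $nM^{q+1}$ elements, constructed from $g_1,\dots,g_M$ alone, such that every $g$ with $d\le q^{1/2}$ satisfies*
$$\min_{u\in\mathcal U}\Gamma(u)\le C\big(d\,(\log n)^{-1/2}+1/n\big).$$
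*The constant $C$ depends only on $p$ and $C_0$.*

Proof: Take an index $j$, a step size $\tau$, and indices $i_0,\dots,i_{q-1}$. Start from $\theta_0=0$ and put
$$u_t=g_j+\Phi(\theta_t),\qquad\theta_{t+1}=\theta_t+\tau\,\phi_{g_{i_t}-u_t}.$$
The map $\Phi$ and the permitted step sizes are given below. Let $\mathcal U$ consist of all $u_t$ with $t<q$ that arise in this way.

Given $g$, choose $j$ with $\|g_j-g\|_p=d$, and let $i_t$ attain the maximum in $\Gamma(u_t)$. We may assume that $\Gamma(u_t)>0$ for all $t<q$. Then
$$\tau\Gamma(u_t)=\int(\theta_{t+1}-\theta_t)(g-g_j)-\int(\theta_{t+1}-\theta_t)\Phi(\theta_t).\tag{8.3}$$

*The case $p>1$.* We permit $\tau\in\{1/n,2/n,\dots,1\}$. Let
$$\Phi(\theta)=\|\theta\|_{p'}^{2-p'}\operatorname{sign}(\theta)|\theta|^{p'-1},\qquad\Phi(0)=0,$$
be the gradient of $P(\theta)=\|\theta\|_{p'}^2/2$. Since $p'\ge2$, Hölder's inequality bounds the second derivative of $P$ in a direction of norm one by $p'-1$. Hence
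$$P(\theta_{t+1})\le P(\theta_t)+\int(\theta_{t+1}-\theta_t)\Phi(\theta_t)+(p'-1)\tau^2/2 .$$
Sum (8.3) over $t<q$ and use $d\|\theta_q\|_{p'}-P(\theta_q)\le d^2/2$. This gives
$$\min_{t<q}\Gamma(u_t)\le\frac{d^2}{2q\tau}+\frac{(p'-1)\tau}2 .$$
Now take the smallest permitted $\tau\ge dq^{-1/2}$.

*The case $p=1$.* Take $\tau=(2q)^{-1/2}$. With $G=\max_i|g_i-g_j|$, put
$$\Phi(\theta)=n^{-5}G\sinh\theta,\qquad P_t=n^{-5}\int G\cosh\theta_t,\qquad\ell=\operatorname{arsinh}(n^5).$$
Where $G=0$, the function $\theta_t$ stays zero. Where $|\theta_t|>\ell$, we have $|u_t-g_j|>G$, so the next step moves $\theta_t$ towards zero. Hence $|\theta_t|\le\ell+1$ for all $t$.

The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$P_{t+1}\le(1+\tau^2)P_t+\int(\theta_{t+1}-\theta_t)\Phi(\theta_t).$$
Let $A=P_0+(\ell+1)d$. Summing (8.3), we obtain for every $m\le q$
$$\tau\sum_{t<m}\Gamma(u_t)+P_m\le A+\tfrac12\max_{t\le q}P_t .$$
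It follows first that $\max_{t\le q}P_t\le2A$, and then that $\min_{t<q}\Gamma(u_t)\le2A/(q\tau)$. Since $P_0\le2C_0/n$ and $\ell=O(\log n)$, this is the asserted bound.
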